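# HOW MANY NEIGHBORS DOES A CONFIDENCE INTERVAL FOR THE RESIDUAL VARIANCE NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bias of residual variance estimators that use $K$ nearest neighbors, with arbitrary bounded weights depending on the shape of the neighborhood. For $N$ observations in dimension $n$, no such estimator has bias $o(N^{-2K/n})$ on all smooth models. When $2\le K<n/2$, we construct an estimator attaining this order with only two derivatives of the input density. For $n\ge4$, exactly $\lfloor n/4\rfloor+1$ neighbors are necessary and sufficient for asymptotically valid confidence intervals. For densities of Hölder smoothness $\beta\in[1/2,2]$ the number is $n/(2\beta)+O(1)$. When $n\geq 5$, it is of order $n/\beta$ for every $\beta\in(0,2]$.

## 1. Introduction

Given i.i.d. observations $\{X_i,Y_i\}_{i=1}^N$ with inputs in $\Re^n$, the residual variance

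$$\mathrm E[(Y_1-\mathrm E[Y_1|X_1])^2] \tag{1}$$

can be estimated by comparing the output at each point with the outputs at its $K$ nearest neighbors. Liitiäinen, Corona and Xia [9] placed many such methods, including those of [5, 11], in a single class. They obtained a central limit theorem and a consistent variance estimate for every member of it.

Their limit theorem is centered at the expectation of the estimator. The resulting interval therefore covers (1) with the nominal probability only if the bias is $o(N^{-1/2})$. We ask how large $K$ must be for some member of the class to have this property. For $K\ge2$ the admissible weights form an infinite-dimensional space, so counting parameters does not settle the question.

Earlier work treats particular choices of weights. The bias of the two-neighbor product estimator of Evans and Jones [5] is studied in [8]. For a related one-neighbor statistic, Azadkia, Chen and Han [2], building on [12], find a bias of order $N^{-2/n}$ and remove it for $n\ge4$ by an auxiliary regression. In entropy estimation, Berrett, Samworth and Yuan [3] cancel the bias with weights on the neighbor ranks that solve $\lfloor n/4\rfloor+1$ linear equations, assuming a density of smoothness above $n/2$. For linear functionals, Holzmann and Meister [6] need no smoothness of the density, but their least squares weights are unbounded and their $K$ is exponential in $n$. The papers [1, 4] concern rates for a constant variance under rough designs, without a restriction to this class. We know of no earlier lower bound that applies to all weights.

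We prove such lower bounds, and we construct an estimator that reaches the smallest possible $K$ under a condition on the density that does not become stronger with the dimension. The construction borrows the principle behind the higher order influence functions of Robins, Li, Tchetgen and van der Vaart [10]: each additional observation in a statistic can multiply the bias by the error of an approximation to the density. Here that approximation is locally affine and is never estimated.

## 2. Estimators

### 2.1. Basic Definitions and Assumptions

We write $B(x,r)$ for a closed ball, $\omega_n$ for the volume of $B(0,1)$, $I(\cdot)$ for an indicator and $x^{(1)}$ for the first coordinate of $x$. We set $\kappa=1/(n+2)$. Falling and rising factorials are denoted by $x^{\underline k}$ and $x^{\overline k}$, and $[r^q]$ extracts a Taylor coefficient at $r=0$. Positive constants $c,C,\alpha$ may change from line to line.

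Let $\Xi_N=\{X_i\}_{i=1}^N$. Let $N[i,j]$ be the index of the $j$-th nearest neighbor of $X_i$, with $N[i,0]=i$, and put $d_{i,K}=\|X_{N[i,K]}-X_i\|$. The *shape* of the neighborhood of $X_i$ is $z=(z_0,\dots,z_K)$, where

$$z_j=(X_{N[i,j]}-X_i)/d_{i,K}.$$

Set $m(x)=\mathrm E[Y_1|X_1=x]$ and $\sigma(x)^2=\mathrm{Var}[Y_1|X_1=x]$. The first two assumptions are those of [9].

**(A1)** *The observations are i.i.d. and $X_1$ has a density $p$. The function $m$ and the conditional central moments of $Y_1$ of orders $2,3,4$ satisfy $|f(x)-f(y)|\le C(1+\|x\|+\|y\|)^\alpha\|x-y\|^\xi$ for some $\xi>0$.*

**(A2)** *$\mathrm E[Y_1^8]<\infty$, and $\|X_1\|$ has moments of all orders.*

**(A3)** *The function $m$ is infinitely differentiable, and each derivative grows at most polynomially.*

**(A4)** *The density is positive, and there is a vector field $g$ of polynomial growth such that, for all $x$ and $\|y\|\le1$,*

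$$|\log p(x+y)-\log p(x)-g(x)^Ty|\le C(1+\|x\|)^\alpha\|y\|^\beta .$$

For $0<\beta\le2$, let $\mathcal M_\beta$ be the class of models satisfying (A1)–(A4). Finite Gaussian mixtures, for example, satisfy (A4) with $\beta=2$. Let $\mathcal M_\infty$ consist of the models in $\mathcal M_2$ for which $p$ and $\sigma^2$ are infinitely differentiable.

### 2.2. The Estimation Framework

The class $\mathcal E_K$ consists of the estimators

$$S_N=\frac1N\sum_{i=1}^N\sum_{j,j'=0}^K W_{j,j'}\,Y_{N[i,j]}Y_{N[i,j']},$$

where the weights $W_{j,j'}$ are bounded measurable functions of the shape at $X_i$, do not depend on $N$, and satisfy

$$\sum_{j}W_{j,j}=1,\qquad \sum_{j'}W_{j,j'}=\sum_{j'}W_{j',j}=0 . \tag{2}$$

This is the class of [9]. We read the invariance condition there as invariance under all translations and positive dilations, which is how it is used in their proofs.

Let $x=x_0$ be a point of a discrete set $\mathcal X$, with nearest neighbors $x_1,\dots,x_K$, and put $d(x,\mathcal X)=\|x_K-x\|$. For functions $m$ and $s$, define the *local term*

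$$\phi_{m,s}(x,\mathcal X)=\sum_{j,j'}W_{j,j'}m(x_j)m(x_{j'})+\sum_jW_{j,j}s(x_j)-s(x).$$

Conditioning on $\Xi_N$ shows that the bias is

$$b_N=\mathrm E[S_N]-\mathrm E[\sigma(X_1)^2]=\mathrm E[\phi_{m,\sigma^2}(X_1,\Xi_N)]. \tag{3}$$

### 2.3. Iterated Product Estimators

Equip $B(0,1)$ with the uniform probability measure. Let $\Pi_D$ be the orthogonal projection onto the polynomials of degree at most $D$, and let $k_D(y,y')$ be its kernel. In particular, $k_1(y,y')=1+(n+2)y^Ty'$. The corresponding kernel on the unit sphere is $k^\circ(y,y')=1+ny^Ty'$.

Fix $K\geq2$ and a shape $z$. Let $J=(j_1,\dots,j_L)$ be a list of distinct indices from $\{1,\dots,K\}$, in which $K$ may only occur first. For a function $u$ on $B(0,1)$, define

$$\begin{aligned}
u_1(y)&=k(y,z_{j_1})\,(u(y)-u(z_{j_1})),\\
u_l(y)&=k_1(y,z_{j_l})\,u_{l-1}(y)-k_{K+l}(y,z_{j_l})\,u_{l-1}(z_{j_l}),\qquad 2\le l\le L,
\end{aligned} \tag{4}$$

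where $k=k^\circ$ if $j_1=K$ and $k=k_1$ otherwise. Expanding the recursion gives

$$R_Ju:=u_L(0)=\sum_{j=0}^Kw_j^J\,u(z_j).$$

The coefficients $w_j^J$ are polynomials in $z_{j_1},\dots,z_{j_L}$, and they vanish for $j\notin J\cup\{0\}$. They sum to zero, since a constant $u$ gives $u_1=0$. Also $w_0^J=1$, since $k_1(0,\cdot)=k^\circ(0,\cdot)=1$.

For a permutation $\pi$ of $\{1,\dots,K-1\}$, split the list $(K,\pi_1,\dots,\pi_{K-1})$ into its first $\lceil K/2\rceil$ entries $J(\pi)$ and its remaining entries $J'(\pi)$. The *iterated product estimator* is

$$S_N=\frac1{N\,(K-1)!}\sum_{i=1}^N\sum_\pi\Big(\sum_jw_j^{J(\pi)}Y_{N[i,j]}\Big)\Big(\sum_jw_j^{J'(\pi)}Y_{N[i,j]}\Big). \tag{5}$$

Since the two lists are disjoint, $W_{0,0}=1$ and $W_{j,j}=0$ for $j\ge1$. Thus (2) holds and (5) belongs to $\mathcal E_K$. Its weights are also invariant under orthogonal maps. For $K=2$ it is the product estimator of [5].

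### 2.4. Asymptotic Bias

Our first result shows that each additional neighbor gains a factor $N^{-\beta/n}$. The weights in (5) do not depend on $\beta$.

**Theorem 1.** *Let $K\ge2$ and $0<\beta\le2$. For every model in $\mathcal M_\beta$, the estimator (5) satisfies $b_N=O(N^{-\gamma/n})$ whenever $0<\gamma<n$ and*

$$\gamma\le 2+2\min(\beta,1)+(K-2)\beta .$$

*In particular, $b_N=O(N^{-2K/n})$ on $\mathcal M_2$ if $2K<n$.*

Neither other weights nor further smoothness can improve the exponent $2K$.

**Theorem 2.** *Let $n,K\ge1$. For every estimator in $\mathcal E_K$ there is a model in $\mathcal M_\infty$, with non-constant $\sigma^2$, such that*

$$\liminf_{N\to\infty}N^{2K/n}|b_N|>0 .$$

For rougher densities, the gain of $\beta$ per neighbor is also essentially optimal.

**Theorem 3.** *Let $n\ge3$, $K\geq1$ and $0<\beta\le2$. Put $D=K+1$ if $K<n$, and $D=4K+5$ otherwise. For every estimator in $\mathcal E_K$ and every $\gamma>2+D\beta$ there is a model in $\mathcal M_\beta$, with non-constant $\sigma^2$, such that*

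$$\limsup_{N\to\infty}N^{\gamma/n}|b_N|=\infty .$$

In both lower bounds the model is fixed as $N$ grows.

### 2.5. Note on the Choice of Estimator

Theorems 2 and 3 concern the class $\mathcal E_K$ and are not minimax bounds over all procedures. Theorem 1 does not cover densities that jump at the boundary of their support. The weights in (5) can be large, and we make no claim about the efficiency or the finite sample behavior of this estimator.

## 3. Confidence Intervals

We use the following consequence of Theorems 2–4 of [9]. Under (A1)–(A2), for every estimator in $\mathcal E_K$,

$$\sqrt N(S_N-\mathrm E[S_N])\to N(0,\mathcal V) \tag{6}$$

in distribution, where $\mathcal V\ge\mathrm{Var}[\sigma(X_1)^2]$. Moreover, the statistic $\hat{\mathcal V}_N$ given by the sum of Equations (27) and (28) of [9] converges to $\mathcal V$ in mean.

Fix $a>0$, and let $\Phi$ be the standard normal distribution function. We call an estimator *valid on* $\mathcal M_\beta$ if, for every model in $\mathcal M_\beta$ with $\mathcal V>0$,

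$$P\Big(|S_N-\mathrm E[\sigma(X_1)^2]|\le a\sqrt{\max(\hat{\mathcal V}_N,0)/N}\Big)\to2\Phi(a)-1 .$$

Let $K^*(n,\beta)$ be the least $K$ for which $\mathcal E_K$ contains such an estimator.

**Theorem 4.** *Let $n\ge4$. Then*

$$K^*(n,2)=K^*(n,\infty)=\lfloor n/4\rfloor+1 .$$

*For every $0<\beta\le2$, the estimator (5) with $K=\lfloor n/(2\beta)\rfloor+1$ is valid on $\mathcal M_\beta$. Conversely,*

$$K^*(n,\beta)\ge\frac{n-4}{2\beta}-1\quad\text{if }\tfrac12\le\beta\le2,\qquad K^*(n,\beta)\ge\frac{n-4}{8\beta}-\frac54\quad\text{if }0<\beta\le2 .$$

In particular, for $n\ge5$ no estimator in the framework is valid for all Hölder densities, however large its $K$. For $\beta<1/2$ our bounds differ asymptotically by a factor of four, and we leave the sharp constant open.

## 4. Auxiliary Results

### 4.1. Nearest Neighbors

Let $\bar p(x,r)$ be the average of $p$ over $B(x,r)$. Let $\mu$ be the product of Lebesgue measure on $\{\|z_1\|<\dots<\|z_{K-1}\|<1\}$ and surface measure on $\{\|z_K\|=1\}$.

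**Lemma 1.** *With respect to $dx\,dr\,\mu(dz)$, the joint density of $X_1$, $d_{1,K}$ and the shape at $X_1$ is*

$$\frac{\Gamma(N)}{\Gamma(N-K)}\,r^{nK-1}\,(1-\omega_nr^n\bar p(x,r))^{N-K-1}\prod_{j=0}^Kp(x+rz_j).$$

*Consequently, if $\pi$ is an independent uniform permutation, then $z_K,z_{\pi_1},\dots,z_{\pi_{K-1}}$ are independent given $X_1=x$ and $d_{1,K}=r$. Their densities are proportional to $p(x+r\,\cdot)$, on the unit sphere for $z_K$ and on the unit ball for the others.*

*Proof.* Choose the indices of the $K$ neighbors, require the remaining points to lie outside $B(x,r)$, and substitute $x_j=x+rz_j$. The Jacobian is $r^{nK-1}$. The second claim follows from the product form. □

Under (A4), we can choose $\Lambda=\Lambda(x)=C(1+\|x\|)^\alpha\ge1$ such that $\|g(x)\|\le\Lambda$ and the error in (A4) is at most $(\Lambda\|y\|)^\beta$. Suppose that $r\le1/\Lambda$ and $\|y\|\le1$. Then $p(x+ry)/p(x)$ lies in $[e^{-2},e^2]$, and exponentiating gives

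$$\frac{p(x+ry)}{p(x)}=1+rg(x)^Ty+O((\Lambda r)^\beta)=1+O((\Lambda r)^{\min(\beta,1)}). \tag{7}$$

These statements remain true if $\Lambda$ is enlarged.

**Lemma 2.** *Assume (A2) and (A4). For $0<\gamma<n$ and $\alpha\ge0$,*

$$\mathrm E[(1+\|X_1\|+d_{1,K})^\alpha\min(d_{1,K},1)^\gamma]=O(N^{-\gamma/n}).$$

*Proof.* The probability content $U$ of $B(X_1,d_{1,K})$ has the $\mathrm{Beta}(K,N-K)$ distribution and is independent of $X_1$. The lower bound on $p(x+ry)/p(x)$ gives

$$U\ge c\,p(X_1)\Lambda(X_1)^{-n}\min(d_{1,K},1)^n.$$

Hence

$$\mathrm E[(1+\|X_1\|)^\alpha\min(d_{1,K},1)^\gamma]\le C\,\mathrm E[U^{\gamma/n}]\int(1+\|x\|)^\alpha\Lambda^\gamma p^{1-\gamma/n}dx=O(N^{-\gamma/n}).$$

The integral is finite by (A2) and Hölder's inequality. This handles the event $d_{1,K}\le1$.

The same bound shows that $P(d_{1,K}>1)=O(N^{-\gamma'/n})$ for every $\gamma'<n$. Since $d_{1,K}\le\sum_{j\le K+1}\|X_j\|$, each moment of $d_{1,K}$ is bounded uniformly in $N$. Hölder's inequality with $\gamma'>\gamma$ now handles the event $d_{1,K}>1$. □

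The next expansion uses the probability content of the ball as the variable of integration, as in [3].

**Lemma 3.** *Let $p$ be smooth and positive, let $m$ be smooth with compact support and $|m|\le1/2$, and let $\sigma^2=1-m^2$. Define*

$$F(x,r)=\int\prod_{l=0}^Kp(x+rz_l)\sum_{j\ne j'}W_{j,j'}(z)\,m(x+rz_j)\,m(x+rz_{j'})\,\mu(dz),$$

$$G_q(x)=[r^q]\,F(x,r)\,\bar p(x,r)^{-K-q/n}.$$

*Then, with $c_q=\Gamma(K+q/n)/(n\omega_n^{K+q/n})$,*

$$b_N=\int m^2p\,dx+\sum_{q=0}^{2K}c_q\frac{\Gamma(N)}{\Gamma(N+q/n)}\int G_q\,dx+O(N^{-(2K+1)/n}).$$

*Proof.* Since $m^2+\sigma^2=1$, Equations (2)–(3) and Lemma 1 give

$$b_N-\int m^2p\,dx=\frac{\Gamma(N)}{\Gamma(N-K)}\iint F(x,r)(1-\omega_nr^n\bar p)^{N-K-1}r^{nK-1}\,dr\,dx .$$

Only balls meeting the support of $m$ contribute. Those with $r\ge r_0>0$ have probability content bounded below, so their contribution is exponentially small. For $r<r_0$, the point $x$ lies in a compact set.

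If $r_0$ is small, $\rho=r\bar p(x,r)^{1/n}$ is a smooth change of variable, uniformly in $x$. It transforms $Fr^{nK-1}dr$ into $G(x,\rho)\rho^{nK-1}d\rho$ with $G$ smooth. The residue of a formal Laurent series is invariant under a change of variable, so

$$[\rho^q]G=\operatorname{Res}\big(Fr^{nK-1}\rho^{-nK-q}\,dr\big)=G_q(x).$$

Expand $G$ to order $2K$ and extend the range of $\rho$ to $[0,\omega_n^{-1/n}]$, again with exponentially small error. Each term, and the bound on the remainder, is then a beta integral. Evaluating these gives the claim. □

### 4.2. Inserting Points into a Poisson Process

In this section $n\ge3$, and $\mathcal P$ is a Poisson process of unit intensity on $\Re^n$. We use the Mecke formula [7, Theorem 4.4]. It states that the expected sum of $f(x_1,\dots,x_k,\mathcal P)$ over tuples of distinct points of $\mathcal P$ equals

$$\int\mathrm E[f(x_1,\dots,x_k,\mathcal P\cup\{x_1,\dots,x_k\})]\,dx_1\cdots dx_k$$

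for non-negative or absolutely integrable $f$.

Let $\ell$ be a linear form, and let $(m,s)$ be one of the pairs $(\ell,0)$, $(\ell,-\ell^2)$ and $(0,\ell)$. Write $d=d(x,\mathcal X)$. By (2), the local term is bounded in absolute value by $Cd(d+\|x\|)$ for the first two pairs and by $Cd$ for the third. For a finite set $\mathcal Y$, define

$$\Delta_{m,s}(\mathcal Y)=\mathrm E\Big[\sum_{x\in\mathcal Y}\phi_{m,s}(x,\mathcal P\cup\mathcal Y)+\sum_{x\in\mathcal P}\big(\phi_{m,s}(x,\mathcal P\cup\mathcal Y)-\phi_{m,s}(x,\mathcal P)\big)\Big]. \tag{8}$$

Suppose that $\mathcal Y\subset B(0,b)$. Let $\varrho$ be the supremum of the radii of balls that meet $B(0,b)$ and have at most $K$ points of $\mathcal P$ in their interior. Its tail decays faster than any power. Every point contributing to (8) lies in $B(0,b+\varrho)$ and has $d\le\varrho$. Therefore the variable inside the expectation has $L^2$ norm at most $C_b(1+|\mathcal Y|)$.

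The next two lemmas show that no weights make all insertions of a few points invisible.

**Lemma 4.** *If $K<n$, there are a linear form $\ell$ and $1\le q\le K+1$ such that $\Delta_{\ell,0}(\{y_1,\dots,y_q\})$ is not almost everywhere zero.*

*Proof.* Suppose otherwise. For a symmetric matrix $H$, define $\Delta_H$ as in (8), with the local term

$$\phi_H=\sum_{j,j'}W_{j,j'}x_j^THx_{j'}.$$

This term is linear in $H$ and translation invariant. Matrices of rank one span the symmetric matrices. So for $1\le q\le K+1$ and almost every $\mathcal Y=\{y_1,\dots,y_q\}$,

$$\psi_H(\mathcal Y):=\sum_{\mathcal Z\subset\mathcal Y}(-1)^{q-|\mathcal Z|}\Delta_H(\mathcal Z)=0\qquad\text{for all }H. \tag{9}$$

We first compute $\psi_H$. A sum of local terms is a sum over tuples $(x_0,\dots,x_K)$, ordered by distance from $x_0$, whose ball $B=B(x_0,\|x_K-x_0\|)$ contains no further point. For a fixed tuple, each $y\in\mathcal Y$ not used in it contributes the factor $I(y\notin B)-1$ to the alternating sum. The Mecke formula gives

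$$\psi_H(\mathcal Y)=\sum\int\phi_H\,e^{-\mathrm{vol}(B)}\prod_{y\text{ unused}}(-I(y\in B)).$$

Here the sum runs over all ways of placing some of the points of $\mathcal Y$ in distinct positions of the tuple. The integral runs over the other positions, subject to the ordering.

Now let $H=H(y_1,\dots,y_q)$ be a polynomial that is invariant under translations and permutations and vanishes when two arguments coincide. Fix $y_1=0$ and integrate (9) over $y_2,\dots,y_q$. All integrals converge absolutely, and by translation invariance we may fix $x_0=0$ instead of $y_1$. We obtain

$$\mathrm E\Big[\int\sum_{j,j'}W_{j,j'}x_j^TH(y)x_{j'}\;\nu^{\otimes q}(dy)\Big]=0,\qquad \nu=\sum_{j=0}^K\delta_{x_j}-\mathrm{Leb}|_B, \tag{10}$$

where $x_1,\dots,x_K$ are the points of $\mathcal P$ nearest to $x_0=0$.

To choose $H$, write $\hat x=(1,x)$, with coordinates indexed by $0,\dots,n$. For $\mathcal S\subset\{1,\dots,n\}$ with $|\mathcal S|=q$, let $D_{\mathcal S}(y,x)$ be the determinant formed by the rows $\{0\}\cup\mathcal S$ of the matrix $(\hat y_1,\dots,\hat y_q,\hat x)$. It is affine in $x$, with gradient $h_{\mathcal S}(y)$. The matrix $H=\sum_{\mathcal S}h_{\mathcal S}h_{\mathcal S}^T$ has the required properties. By (2), the integrand in (10) becomes

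$$\sum_{\mathcal S}\sum_{j,j'}W_{j,j'}D_{\mathcal S}(y,x_j)D_{\mathcal S}(y,x_{j'}).$$

Expand both determinants along the last column and use Andréief's identity

$$\int\det(f_i(y_k))\det(g_i(y_k))\,\nu^{\otimes q}(dy)=q!\det\Big(\int f_ig_k\,d\nu\Big).$$

With subscripts denoting principal submatrices and $\partial_\epsilon$ the derivative at $\epsilon=0$, Equation (10) becomes

$$\mathrm E\sum_{|\mathcal S|=q}\partial_\epsilon\det\Big(\int\hat y\hat y^T\nu(dy)+\epsilon\sum_{j,j'}W_{j,j'}\hat x_j\hat x_{j'}^T\Big)_{\{0\}\cup\mathcal S}=0. \tag{11}$$

Write $x_j=rz_j$ with $r=\|x_K\|$. The volume $v=\omega_nr^n$ has the $\mathrm{Gamma}(K,1)$ distribution and is independent of $z$. Put $Z=(\hat z_0,\dots,\hat z_K)$ and $M=Z(\mathrm{Id}+\epsilon W)Z^T$. Since $\int_B\hat y\hat y^Tdy=v\,\mathrm{diag}(1,\kappa r^2,\dots,\kappa r^2)$, the determinant in (11) equals

$$r^{2q}\sum_{\mathcal T\subset\mathcal S}(-\kappa v)^{q-|\mathcal T|}\big(\det M_{\{0\}\cup\mathcal T}-v\det M_{\mathcal T}\big).$$

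Define

$$a_k=\mathrm E\sum_{|\mathcal T|=k}\partial_\epsilon\det M_{\{0\}\cup\mathcal T},\qquad a_k'=\mathrm E\sum_{|\mathcal T|=k}\partial_\epsilon\det M_{\mathcal T}.$$

We have $a_0'=0$, and $a_0=0$ by (2). Both numbers vanish for $k>K$, because $Z$ has $K+1$ columns and $z_0=0$. Since $\operatorname{tr}W=1$,

$$a_K=\mathrm E\sum_{|\mathcal T|=K}\det(\text{rows }\{0\}\cup\mathcal T\text{ of }Z)^2>0.$$

Each $\mathcal T$ of size $k$ lies in $(n-k)!\,q^{\underline k}/((n-q)!\,q!)$ sets $\mathcal S$. Put $\tau=q+2q/n$. Taking the expectation over $v$ in (11) and dividing by non-zero factors, we get

$$Q(q):=\sum_{k=1}^K\frac{(n-k)!}{(-\kappa)^{k}}\,q^{\underline k}\big(a_k\,\tau^{\overline{K-k}}-a_k'\,\tau^{\overline{K-k+1}}\big)=0$$

for $q=1,\dots,K+1$. The polynomial $Q$ has degree at most $K+1$ and also vanishes at $0$, so it is identically zero. But the term containing $a_K$ has a simple zero at $q=0$, while every other term is divisible by $q^2$. Hence $a_K=0$, a contradiction. □

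**Lemma 5.** *Let $K\ge1$ and $\ell(x)=x^{(1)}$. There is $1\le q\le4K+5$ such that $\Delta_{\ell,-\ell^2}(\{y_1,\dots,y_q\})$ is not almost everywhere zero.*

*Proof.* In this case the local term is

$$\phi(x_0,\mathcal X)=\ell(x_0)^2+\sum_{j\ne j'}W_{j,j'}\ell(x_j)\ell(x_{j'}). \tag{12}$$

Let $u_1=(-1,0,\dots,0),u_2,u_3,u_4$ be unit vectors forming a regular tetrahedron in $\Re^3\times\{0\}$. For $0<4\eta<\delta<1/2$, set

$$y^\circ=-\delta u_1,\qquad c_1=0,\qquad c_i=y^\circ+2\delta u_i\quad(i=2,3,4).$$

Let $\mathcal Y$ consist of $K+1$ points in each $B(c_i,\eta)$, and let $y\in B(y^\circ,\eta)$. We estimate the effect of adding $y$ to $\mathcal P\cup\mathcal Y$.

Each point of $\mathcal Y$ has $K$ other points closer to it than $y$ is. Its local term therefore does not change.

The local term of $y$ is always $O(\delta^2)$. With probability $1-O(\delta^n)$, the process $\mathcal P$ avoids $B(0,3\delta)$. All neighbors of $y$ then lie in $B(0,\eta)$, and (12) equals $\delta^2+O(\eta\delta)$.

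The local term of $x\in\mathcal P$ can change only if $y$ becomes one of its neighbors. This requires $d(x,\mathcal P)\ge\|x\|-1$ and

$$x\in V_\eta=\{x:\|x-y^\circ\|\le\|x-c_i\|+2\eta,\ i=1,\dots,4\}.$$

The change is at most $Cd(d+\|x\|)$, with $d=d(x,\mathcal P)$. By the Mecke formula, the expected sum of the absolute changes is at most $C\int_{V_\eta}e^{-\|x\|}dx$. As $\eta\downarrow0$, the set $V_\eta$ decreases to the product of $\Re^{n-3}$ and a tetrahedron of diameter $O(\delta)$. The limit of the integral is thus $O(\delta^3)$.

Choosing first $\delta$ and then $\eta$ small, we obtain

$$\Delta_{\ell,-\ell^2}(\mathcal Y\cup\{y\})-\Delta_{\ell,-\ell^2}(\mathcal Y)\ge\delta^2/2$$

on a set of configurations of positive measure. The claim follows with $q=4K+4$ or $q=4K+5$. □

## 5. Proofs

### 5.1. Proof of Theorem 1

Condition on $X_1=x$ and $d_{1,K}=r$, and put $u(y)=m(x+ry)$. For a uniformly random $\pi$, the conditional expectation of the local term in (3) is

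$$\mathrm E[R_{J(\pi)}u\;R_{J'(\pi)}u]=\mathrm E[R_{J(\pi)}u]\;\mathrm E[R_{J'(\pi)}u]. \tag{13}$$

The factorization follows from Lemma 1, because the lists are disjoint.

Enlarge $\Lambda=\Lambda(x)$ so that it bounds the derivatives of $m$ up to order $K+1$ on $B(x,1)$. Suppose first that $r\le1/\Lambda$, and let $J$ be one of the two lists, of length $L$. Replacing $u$ by its Taylor polynomial of degree $K$ changes $R_Ju$ by $O((\Lambda r)^{K+1})$. After this replacement, the function $u_l$ in (4) is a random polynomial of degree at most $K+l$. Write $\bar u_l=\mathrm E[u_l]$, and let $\|\cdot\|_\infty$ be the supremum norm on $B(0,1)$.

If $\zeta$ is uniform on the ball and $k=k_1$, or uniform on the sphere and $k=k^\circ$, then

$$\mathrm E[k(y,\zeta)(y-\zeta)]=0 .$$

So the affine part of $u$ would contribute nothing to $\bar u_1$ if $z_{j_1}$ were uniform. The gradient of this part is $O(\Lambda r)$, and the rest of $u$ is $O((\Lambda r)^2)$. By (7),

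$$\|\bar u_1\|_\infty\le C(\Lambda r)^{1+\min(\beta,1)}.$$

For $l\ge2$, let $\tilde p$ be the density of $z_{j_l}$ with respect to the uniform probability on the ball. This point is independent of $u_{l-1}$, so (4) gives

$$\bar u_l=\bar u_{l-1}\Pi_1\tilde p-\Pi_{K+l}(\tilde p\,\bar u_{l-1})=\Pi_{K+l}\big((\Pi_1\tilde p-\tilde p)\,\bar u_{l-1}\big).$$

The second equality holds because $\bar u_{l-1}\Pi_1\tilde p$ has degree at most $K+l$. The projections are bounded in the supremum norm, and by (7) the function $\tilde p$ is within $C(\Lambda r)^\beta$ of an affine function. Hence $\|\bar u_l\|_\infty\le C(\Lambda r)^\beta\|\bar u_{l-1}\|_\infty$, and

$$|\mathrm E[R_Ju]|\le C(\Lambda r)^{1+\min(\beta,1)+(L-1)\beta}.$$

This bound absorbs the Taylor remainder, since its exponent is at most $2L\le K+1$.

The lengths of the two lists add up to $K$, so (13) is $O((\Lambda r)^\gamma)$. If instead $r>1/\Lambda$, then (13) is $O((1+\|x\|+r)^\alpha)$, while $\Lambda\min(r,1)\ge1$. In both cases (13) is bounded in absolute value by $C(1+\|x\|+r)^\alpha\min(r,1)^\gamma$ for some $\alpha$. Lemma 2 completes the proof. □

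### 5.2. Proof of Theorem 2

Consider the models of Lemma 3 with $m\not\equiv0$, with conditionally Gaussian outputs, and with $p$ proportional to a Gaussian density outside a compact set. They belong to $\mathcal M_\infty$ and have non-constant $\sigma^2$. Suppose that the conclusion fails for all of them. Since $\Gamma(N)/\Gamma(N+q/n)\sim N^{-q/n}$, Lemma 3 gives

$$c_0\int G_0\,dx=-\int m^2p\,dx,\qquad\int G_q\,dx=0\quad(1\le q\le2K). \tag{14}$$

These identities are homogeneous in $m$ and in $p$, and they involve $p$ only near the support of $m$. They therefore hold for every smooth positive function $p$ and every smooth compactly supported $m$.

Write $u=x^{(1)}$. Choose a smooth compactly supported $\chi$ on $\Re$ with $\chi(0)=1=\int\chi^2$, and take

$$p(x)=1+u^2,\qquad m(x)=\frac{\prod_{i=1}^n\chi(x^{(i)}/t)}{1+u^2}.$$

With this choice, $m$ cancels two of the $K+1$ density factors in $F$. Also $\bar p=1+u^2+\kappa r^2$. Each term of $G_q$ is $O((1+u^2)^{-1})$, uniformly in $t\geq 1$, and each term containing a derivative of $\chi$ has a further factor $O(1/t)$.

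Divide (14) by $t^{n-1}$ and let $t\to\infty$. Dominated convergence gives

$$c_0I_0=-\pi,\qquad I_1=\dots=I_K=0, \tag{15}$$

where

$$I_k=\int_{\Re}[r^{2k}]\,F^\circ(u,r)\,(1+u^2+\kappa r^2)^{-K-2k/n}\,du,$$

$$F^\circ(u,r)=\sum_{j\ne j'}\int W_{j,j'}(z)\prod_{l\ne j,j'}\big(1+(u+rz_l^{(1)})^2\big)\,\mu(dz).$$

Whatever the weights are, $F^\circ$ is a polynomial of total degree at most $2K-2$. By parity, only its monomials $u^{2i}r^{2j}$, with $i+j\le K-1$, contribute to $I_k$.

Put $s=K+2k/n$ and $\tau=k+2k/n+1/2$. We use the binomial series and the formula

$$\int_\Re u^{2i}(1+u^2)^{-a}du=\frac{\Gamma(i+\frac12)\Gamma(a-i-\frac12)}{\Gamma(a)}.$$

For $k\ge j$, the contribution of $u^{2i}r^{2j}$ is

$$\frac{(-\kappa)^{k-j}\,\Gamma(i+\frac12)\,\Gamma(s+k-i-j-\frac12)}{(k-j)!\,\Gamma(s)}
=\frac{(-\kappa)^k\Gamma(\tau)}{k!\,\Gamma(s)}\cdot\frac{\Gamma(i+\frac12)}{(-\kappa)^j}\,k^{\underline j}\,\tau^{\overline{K-1-i-j}} .$$

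The right side is also correct for $k<j$, when the contribution is zero. Its first factor is non-zero and does not depend on $(i,j)$. The rest is a polynomial in $k$ of degree $K-1-i$. Thus

$$I_k=\frac{(-\kappa)^k\Gamma(\tau)}{k!\,\Gamma(s)}\,Q(k)$$

for a single polynomial $Q$ of degree at most $K-1$. By (15), $Q$ vanishes at $1,\dots,K$ but not at $0$, which is impossible. □

### 5.3. Proof of Theorem 3

Lemmas 4 and 5 provide $\ell$, $\theta\in\{0,1\}$ and $q\le D$ such that $\Delta=\Delta_{\ell,-\theta\ell^2}$ is not almost everywhere zero on sets of size $q$. Since $\Delta$ is symmetric and locally bounded, polarization gives a smooth $f\ge0$, supported in some $B(0,b)$, with $\int\Delta\,f^{\otimes q}\ne0$.

Let $\Psi(\lambda)$ be the expectation of $\Delta$ at a Poisson process of intensity $\lambda f$, and define $\tilde\Psi(\lambda)$ in the same way from $\Delta_{0,\ell}$. Then

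$$\Psi(\lambda)=e^{-\lambda\int f}\sum_{k\ge1}\frac{\lambda^k}{k!}\int\Delta\,f^{\otimes k}.$$

Hence $|\Psi(\lambda)|\ge c\lambda^D$ for all small $\lambda>0$. We amplify this effect by adding many rescaled copies of $f$ to a density.

Fix a cube $\mathcal C$ on which $|\ell|\le1/2$. Choose two conditionally Gaussian output laws whose pairs $(m,\sigma^2)$ agree on $\mathcal C$ with

$$(\ell,\,1-\theta\ell^2)\qquad\text{and}\qquad(0,\,1+\ell).$$

We take these functions smooth and constant outside a compact set, with $\sigma^2$ positive and non-constant.

For an integrable $p>0$, let $T_t(p)\in\Re^2$ contain the expected sums of the local terms of the two laws over a Poisson process of intensity $tp$. The sums are taken as zero if there are at most $K$ points. We use the $\ell^1$ norm on $\Re^2$.

The local terms are bounded, so $T_t$ is continuous on $L^1$ for fixed $t$. Each component equals $\mathrm E[Mb_MI(M>K)]$, where $M$ is Poisson with mean $t\int p$ and the bias refers to the normalized density. If both biases are $O(N^{-\gamma/n})$, then

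$$\|T_t(p)\|=O(t^{1-\gamma/n}). \tag{16}$$

It suffices to find $p$ with Gaussian tails that satisfies (A4) and violates (16).

*A perturbation at one scale.* Suppose that $p=1$ on a cube $U\subset\mathcal C$. For large $t$, put $h=t^{-1/n}$ and $R=h\log t$. Choose $L\ge ct(\log t)^{-n}$ disjoint balls $B(a_i,3R)$ in $U$, and set

$$p'(x)=p(x)+h^\beta\sum_{i=1}^Lf((x-a_i)/h).$$

Construct the process of intensity $tp'$ by adding independent points to a base process of intensity $tp$. Couple the base process with a homogeneous process of intensity $t$ so that they agree on $U$.

Let $\mathcal A$ be the event that every open ball of radius $R$ in $U$ contains at least $K+1$ base points. A union bound over a grid shows that $P(\mathcal A^c)\le Ct\,e^{-c(\log t)^n}$. This is smaller than every power of $t$.

On $\mathcal A$, consider a ball that meets $B(a_i,bh)$ and has at most $K$ base points in its interior. Its radius is at most $R$, since otherwise it would contain a ball of radius $R$ lying in $B(a_i,3R)$. Hence it lies in $B(a_i,3R)$. It follows that the insertions near different $a_i$ affect disjoint sets of local terms, and that each has the same effect as in the homogeneous process. The contribution of $\mathcal A^c$ is negligible by the Cauchy–Schwarz inequality, because all the sums involved have $L^2$ norms of polynomial size in $t$.

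By (2), the substitution $x\mapsto a_i+hx$ turns the two local terms into

$$h^2\phi_{\ell,-\theta\ell^2}-2\theta\ell(a_i)h\,\phi_{0,\ell}\qquad\text{and}\qquad h\,\phi_{0,\ell}.$$

Thus, up to an error smaller than every power of $t$,

$$T_t(p')-T_t(p)=\Big(Lh^2\Psi(h^\beta)-2\theta h\tilde\Psi(h^\beta)\sum_i\ell(a_i),\ \ Lh\tilde\Psi(h^\beta)\Big).$$

Since $2|\ell(a_i)|\le1$, the norm of the right side is at least

$$Lh^2|\Psi(h^\beta)|\ge c\,t^{1-(2+D\beta)/n}(\log t)^{-n}.$$

As $\gamma>2+D\beta$, we conclude that

$$t^{\gamma/n-1}\max(\|T_t(p)\|,\|T_t(p')\|)\to\infty. \tag{17}$$

*A fixed density.* Let $p_0$ be smooth and positive, equal to $1$ on $\mathcal C$ and Gaussian outside a compact set. Choose disjoint cubes $U_1,U_2,\dots$ in $\mathcal C$.

Given $p_{k-1}$, apply (17) on $U_k$. This gives $t_k\ge k$ and $p_k\in\{p_{k-1},p_{k-1}'\}$ with

$$\|T_{t_k}(p_k)\|\ge(k+1)t_k^{1-\gamma/n}.$$

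Since $\|p_k-p_{k-1}\|_{L^1}\le Ct_k^{-\beta/n}$, we can take $t_k$ so large that also

$$\|T_{t_j}(p_k)-T_{t_j}(p_{k-1})\|\le2^{-k}t_j^{1-\gamma/n}\qquad\text{for all }j<k.$$

The functions $p_k$ increase to a limit $p$, and the convergence also holds in $L^1$. We have $\|T_{t_k}(p)\|\ge kt_k^{1-\gamma/n}$ for all $k$, so (16) fails.

It remains to check (A4). The function $\log p-\log p_0$ is a sum of bumps $\log(1+h^\beta f((x-a)/h))$ with disjoint supports and $h\le1$. The derivatives of order $j=0,1,2$ of a bump are $O(h^{\beta-j})$.

Consider $\|y\|\le h$ and $\|y\|>h$ separately. In both cases, each bump satisfies the inequality in (A4) with a uniform constant, where $g=0$ if $\beta\le1$ and $g$ is its gradient if $\beta>1$. At most two bumps are involved for any pair of points $x$ and $x+y$. Hence $p$ satisfies (A4). □

### 5.4. Proof of Theorem 4

Let $\mathcal V>0$ and put $\delta_N=b_N\sqrt{N/\mathcal V}$. By (6) and the consistency of $\hat{\mathcal V}_N$, the coverage probability is

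$$\Phi(a-\delta_N)-\Phi(-a-\delta_N)+o(1).$$

The leading expression is strictly decreasing in $|\delta_N|$. So the coverage tends to $2\Phi(a)-1$ if and only if $\sqrt N\,b_N\to0$.

For $K=\lfloor n/(2\beta)\rfloor+1$ we have $K\ge2$ and

$$2+2\min(\beta,1)+(K-2)\beta\ge K\beta>n/2.$$

Theorem 1 applies with some $\gamma\in(n/2,n)$, so (5) is valid on $\mathcal M_\beta$.

The models in Theorems 2 and 3 have $\mathcal V\ge\mathrm{Var}[\sigma(X_1)^2]>0$. By Theorem 2, validity on $\mathcal M_\infty$ requires $2K>n/2$. Since $\mathcal M_\infty\subset\mathcal M_2$, this proves that $K^*(n,2)=K^*(n,\infty)=\lfloor n/4\rfloor+1$.

By Theorem 3, validity on $\mathcal M_\beta$ requires $n/2\le2+D\beta$. As $D\le4K+5$, this gives the last inequality of the theorem. If $K<n$, then $D=K+1$ and we get $K\ge(n-4)/(2\beta)-1$. If $K\ge n$ and $\beta\ge1/2$, that inequality holds trivially. □
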